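# On the number of observations needed to separate sources by multiplying fourth-order cumulants matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the blind separation of sources observed on $M$ sensors in Gaussian noise, when the number $N$ of observations is of order $M^2$. It asks how small $x=\kappa^2N/M^2$ can be, $\kappa$ being the kurtosis of a source after whitening, if estimated cumulants matrices may be multiplied, rearranged and partially traced at will, but no larger array may be formed. For the multilinear estimators of this kind, it is shown that the minimal risk jumps from its trivial value to 0 at an explicit algebraic number $x_*\simeq0.09476$. In the same framework, the powers of the usual cumulants matrix fail for every $x<2$. It is then proved that, for $x>x_*$, a fixed number of sources with nearly orthogonal whitened signatures can be separated in noise of unknown covariance. This takes $M^{6+o(1)}$ operations, the exponent of a diagonalization of the cumulants matrix.

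**Keywords:** Estimated fourth-order cumulants matrices, high-dimensional blind source separation, tensor networks, parquet diagrams.

## 1 Introduction

Several classical source separation methods read the mixing matrix from the eigenvectors of an $M^2\times M^2$ matrix of estimated fourth-order cumulants [1], [6]. Gouédard and Loubaton [7] studied this matrix $\hat{\mathbf C}_N$ for a Gaussian white noise. They showed that its norm vanishes if $M^2\log N/N\to0$, and that its eigenvalues spread according to a shifted Marcenko-Pastur law if $N$ is proportional to $M^2$. In the latter regime, the eigenvalue due to a source can be lost among those of the noise.

A cumulants matrix has, however, four indices, and they can be distributed between rows and columns in three ways. A source contributes a rank one term to each arrangement, whereas the noise is reshuffled. One may therefore multiply two such matrices, rearrange the result, multiply again, and so on, without ever exceeding the size of $\hat{\mathbf C}_N$. How many observations can be saved in this way? We show that the critical value of $\kappa^2N/M^2$ becomes

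$$x_*=\max_{0\le u\le1/2}\psi(u)\simeq0.09476,\qquad \psi(u)=\frac{2u(1+u)(1-u-u^2)}{(2+u)(1+2u-u^2-u^3)^2}.\tag{1}$$

This is about 21 times less than what the powers of the cumulants matrix of [7] require. It is more than 10 times less than for the matrices underlying FOBI [5] and JADE [6].

For source separation, the closest result is that of Auddy and Yuan [2]. They give a polynomial-time method for $N\gtrsim M^2$ and a low-degree lower bound for $N\lesssim M^2/\log^{10}M$, without sharp constants. More is known in the related spiked Gaussian tensor model. At order four, the threshold of the square unfolding is known exactly [4], [19], and partial traces give fast algorithms [8]. Li [14], and Kothari and Xu [11] for the hierarchy of [20], proved that the unfolding threshold can be divided by any constant in polynomial time. Their exponent grows with this constant, and their constants are not sharp. We know of no earlier exact threshold, in either model, for the class of all contractions that fit in the size of the input tensor.

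Several of our tools are borrowed. Averaging over a large family of graphs is the method of [9] and [14]. The link between tensor networks, graph counting and low-degree bounds is developed in [13], and the use of Jensen's inequality in section 4 comes from [17]. Equations (6) and (7) below are the parquet and Schwinger-Dyson equations of many-body physics, in the counting form given by Kugler [12].

Section 2 describes the model and the estimators. Section 3 counts the diagrams which index these estimators, and this produces $x_*$. Section 4 shows that all the estimators fail below $x_*$. Section 5 constructs one that succeeds above $x_*$ and derives the separation algorithm.

**General notations.** $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_F$ is the Euclidean norm of an array. $\mathrm{Tr}_2$ is the partial trace over the second factor of $\mathbb C^M\otimes\mathbb C^M$, and $\boldsymbol\Pi$ exchanges the two factors. For a permutation $\sigma$ of $m$ objects, $\mathbf P_\sigma$ permutes the factors of $(\mathbb C^M)^{\otimes m}$. Graphs may have loops and multiple edges. $\partial(S)$ is the number of edges, of either direction, between a set $S$ of vertices and its complement. A graph is called *4-connected* if $\partial(S)\ge4$ for each nonempty proper $S$.

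## 2 Presentation of the problem.

We observe i.i.d. vectors

$$\mathbf y_n=\sum_{k=1}^K\mathbf a_ks_{k,n}+\mathbf v_n\in\mathbb C^M,\qquad n=1,\dots,N,$$

where $K$ is fixed and known. The sources and the noise $\mathbf v_n\sim\mathcal N_c(0,\mathbf R_v)$ are mutually independent. The law of each source is fixed, has variance 1 and a finite eighth moment, and is invariant under multiplication by $\sqrt{-1}$, as for square QAM constellations. The covariance matrix $\mathbf R$ of $\mathbf y_n$ is invertible. We put

$$\mathbf b_k=\frac{\mathbf R^{-1/2}\mathbf a_k}{\|\mathbf R^{-1/2}\mathbf a_k\|},\qquad\kappa_k=(\mathbb E|s_{k,n}|^4-2)\,\|\mathbf R^{-1/2}\mathbf a_k\|^4.\tag{2}$$

The $\kappa_k$ are bounded because $\|\mathbf R^{-1/2}\mathbf a_k\|\le1$. As $M\to\infty$, we assume that $N/M^2$ has a limit in $(0,\infty)$ and that, for some $\delta>0$,

$$\frac N{M^2}\min_k\kappa_k^2\to x>0,\qquad\eta:=\max_{k\ne l}|\mathbf b_k^*\mathbf b_l|=O(M^{-\delta}).\tag{3}$$

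We set $\eta=0$ if $K=1$. Conditions (3) are unchanged by an invertible linear transformation of the observations.

For a block of $L\ge2$ observations, let $\hat{\mathbf R}$ and $\hat{\mathbf D}$ be the averages of $\mathbf y_n\mathbf y_n^*$ and of $(\mathbf y_n\otimes\mathbf y_n)(\mathbf y_n\otimes\mathbf y_n)^*$. The estimator studied in [7] is $\hat{\mathbf C}=\hat{\mathbf D}-(\mathbf I+\boldsymbol\Pi)(\hat{\mathbf R}\otimes\hat{\mathbf R})$. We use its unbiased version

$$\mathbf T=\frac{L\hat{\mathbf C}+\hat{\mathbf D}}{L-1}=\hat{\mathbf D}-\frac{\mathbf I+\boldsymbol\Pi}{L(L-1)}\sum_{n\ne n'}\mathbf y_n\mathbf y_n^*\otimes\mathbf y_{n'}\mathbf y_{n'}^*.\tag{4}$$

It satisfies $\boldsymbol\Pi\mathbf T=\mathbf T\boldsymbol\Pi=\mathbf T$, and its mean is the true cumulants matrix $\mathbf C$.

A *rooted diagram* on a finite set $V$ is a permutation $\pi$ of $(V\times\{1,2\})\cup\{0\}$. We view it as a directed graph. Each $v\in V$ has two numbered inputs and two numbered outputs, the root $0$ has one of each, and an edge goes from output $\alpha$ to input $\pi(\alpha)$. A *closed diagram* is defined in the same way, without the root. As many edges enter a set $S$ as leave it, so $\partial(S)$ is always even.

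Given matrices $(\mathbf T_v)_{v\in V}$, a rooted diagram defines an $M\times M$ matrix $\mathbf X_\pi$ as follows. Put an index in $\{1,\dots,M\}$ on each edge. At each $v$, take the entry of $\mathbf T_v$ whose row is read on the inputs and whose column is read on the outputs, and multiply these entries. Then $(\mathbf X_\pi)_{i,j}$ is the sum of these products over the assignments in which the edges leaving and entering the root carry $i$ and $j$ respectively. A closed diagram similarly defines a scalar.

We call a graph *narrow* if it can be reduced to one vertex by merging two vertices at a time and erasing loops, in such a way that no degree ever exceeds 4. Equivalently, its vertices are the leaves of a binary tree each edge of which defines a cut with at most 4 edges, i.e. its carving width [18] is at most 4. This condition does not depend on where the tree is rooted, so any chosen vertex can be merged last.

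Merging two vertices amounts to contracting two arrays (see [15]). Thus $\pi$ is narrow precisely when $\mathbf X_\pi$ can be evaluated by pairwise contractions in which no array has more than four indices. Each contraction then involves at most six indices and costs $O(M^6)$ operations.

**Definition.** Divide the sample into disjoint blocks, in any deterministic way, and let $\mathbf T_v$ be the matrix (4) of block $v$. A *narrow estimator of degree at most $D$* is a sum $\mathbf X=\sum_\pi w_\pi\mathbf X_\pi$, where $\pi$ runs over the narrow rooted diagrams on sets of at most $D$ blocks. The coefficients $w_\pi$ are arbitrary deterministic numbers.

This class contains every $M\times M$ matrix built from the $\mathbf T_v$ and the identity by linear combinations, matrix products, partial transpositions and other rearrangements, traces, partial traces and Kronecker products of $M\times M$ matrices. There are two provisos: row indices of the $\mathbf T_v$ are paired with column indices, as unitary equivariance requires, and no block occurs twice in a monomial.

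## 3 Enumeration of the narrow diagrams.

In all generating series, a diagram on $\{1,\dots,d\}$ has weight $z^d/(4^dd!)$. Let $G(z)=\sum_{d\ge0}g_dz^d$ be the series of the connected narrow rooted diagrams, with $g_0=1$.

**Proposition 1.** *The radius of convergence of $G$ is $x_*$. Moreover,*

$$g_d\le x_*^{-d}\quad\text{for each }d,\qquad g_d=x_*^{-d}e^{-o(d)}.\tag{5}$$

We first collect some stability properties. A graph is *immersed* in $H$ if its vertices are vertices of $H$ and its edges can be represented by edge-disjoint paths of $H$, directions being ignored.

**Lemma 1.** *(a) A graph immersed in a narrow graph is narrow. Subdividing an edge does not affect narrowness.*

*Let now $S$ be a nonempty proper set of vertices of a diagram $H$, with $\partial(S)\le4$. Let $H'$ and $H''$ be obtained by contracting $S$ and its complement, respectively, to one vertex.*

*(b) If $H'$ and $H''$ are narrow, so is $H$. The converse holds if $S$ defines a minimum cut.*

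*(c) If $\partial(S)=4$, then $H$ is 4-connected if and only if $H'$ and $H''$ are.*

*Proof.* (a) Restrict the tree to the remaining leaves. No cut increases, since the paths are edge-disjoint. A subdivision is undone by merging the new vertex with a neighbour.

(b) Merge the vertices of $S$ as in $H''$, and continue as in $H'$. If the cut is minimum, Menger's theorem gives $\partial(S)$ edge-disjoint paths between a vertex of $S$ and a vertex outside. Each uses exactly one edge of the cut, so $H'$ and $H''$ are immersed in $H$.

(c) Contraction preserves 4-connectedness. Conversely, let $\partial(Z)\le2$ for a nonempty proper $Z$, and consider the four intersections of $S$ or $S^c$ with $Z$ or $Z^c$. If one is empty, $Z$ defines a cut of $H'$ or of $H''$, which is impossible. Otherwise each has $\partial\ge4$, while the four values sum to at most $2\partial(S)+2\partial(Z)\le12$. ∎

*Proof of Proposition 1.* **The 4-connected diagrams.** Let $u(t)$ be the series of the 4-connected narrow closed diagrams on $V\cup\{\infty\}$, where $V\neq\emptyset$ and the vertex $\infty$ carries no weight. We call the four edges at $\infty$ the *legs*. The case $|V|=1$ contributes $t$.

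A *split* is a partition $V=A\cup B$ with $\partial(A)=\partial(B)=4$. If $|V|\ge2$, merging $\infty$ last shows that a split exists. Any two of $A$, $B$, $\{\infty\}$ are then joined by exactly two edges. A split thus induces one of the three pairings of the legs, which we call its *channel*. We always denote by $A$ the side that receives a fixed leg.

For two splits $(A,B)$ and $(A',B')$, the values of $\partial$ on the four intersections sum to at most $4+2(2+2)<16$. One intersection is therefore empty. If the channels differed, each intersection would receive a leg, so the channels coincide. Then $A\cap A'$ and $B\cap B'$ are nonempty, so $A$ and $A'$ are nested. Hence a diagram with $|V|\ge2$ has a unique channel $c$ and a unique split with minimal $A$.

Let $H_A$ and $H_B$ be obtained by contracting the complement of $A$, respectively of $B$, into a new vertex $\infty$. The two edges between $A$ and $B$ take the places of the missing legs. By Lemma 1, the diagram is 4-connected and narrow if and only if $H_A$ and $H_B$ are. Moreover, $A$ is minimal if and only if $H_A$ has no split in channel $c$. Indeed, both statements say that no proper subset of $A$ with $\partial=4$ receives the two original legs of $A$.

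In one channel, the two edges between $A$ and $B$ have the same direction. They can then be numbered in two ways, and the gluing of $H_A$ and $H_B$ is two-to-one. In the other two channels it is one-to-one. The series $\Phi_c$ of the diagrams with channel $c$ thus satisfies $\Phi_c=\omega_c(u-\Phi_c)u$, with $\omega_c=\frac12,1,1$. Consequently,

$$u=t+\frac{u^2}{2+u}+\frac{2u^2}{1+u},\qquad\text{i.e.}\qquad t=\phi(u):=\frac{2u(1-u-u^2)}{(1+u)(2+u)}.\tag{6}$$

**The connected diagrams.** Take a connected rooted diagram with $V\ne\emptyset$, and let $v$ be the vertex that follows the root. Consider the sets $Z\not\ni v$ with $\partial(Z)=2$, of which $\{0\}$ is one. If two of them intersect, their union is again such a set, by submodularity of $\partial$. The same is true if they are disjoint and adjacent. The maximal ones are therefore disjoint and non-adjacent. Each is connected and has one entering and one leaving edge.

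Replace each maximal set by a single edge. This gives a closed diagram containing $v$, which we call the *core*. It is 4-connected, since a cut with two edges would lift to a set $Z$ meeting the core. The original diagram is recovered by inserting a connected rooted diagram, possibly empty, in each edge of the core, and placing the root just before one of the two inputs of $v$.

Conversely, perform such insertions in any 4-connected core. Every other core vertex is joined to $v$ by four edge-disjoint paths, so it belongs to no set $Z$. The inserted pieces, with the root added to its own piece, are thus the maximal sets, and the decomposition is bijective. By Lemma 1, the diagram is narrow if and only if its core and its pieces are.

A core has two edges per vertex, and there are two cores reduced to $v$. With $t=zG(z)^2$, we obtain $G-1=\frac t4\cdot2\cdot(2+u(t))$, that is,

$$G=1+t\Big(1+\frac{u(t)}2\Big).\tag{7}$$

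**The singularity.** The series $U(z)=u(zG(z)^2)$ has nonnegative coefficients. Equations (6) and (7) give $G=(1+2U-U^2-U^3)/(1+U)$ and $z=\psi(U)$.

On $[0,\frac12]$, $\phi$ is concave with values in $[0,\frac18]$, and $\psi'$ has the sign of $\phi'\,(1-(1+u/2)\phi)-\phi^2$. This expression decreases while $\phi'>0$ and is negative afterwards. So $\psi$ has a single critical point $u_*\simeq0.2695$ in this interval, and $\psi(u_*)=x_*$.

Within its disc of convergence, $U$ cannot reach $u_*$, because $\psi'(U)U'=1$. Its radius is thus at most $x_*$. So is that of $G$, whose coefficients dominate those of $zU/2$. On the other hand, the inverse of $\psi$, and hence $G$, continues analytically along $[0,x_*)$. By Pringsheim's theorem, the radius of $G$ equals $x_*$.

Finally, placing two connected narrow rooted diagrams of sizes $d$ and $e$ in series gives another one. The first is recovered as the first $d$ vertices visited by a directed Euler tour starting at the root. Hence $g_{d+e}\ge g_dg_e$, and Fekete's lemma gives (5). ∎

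The first terms, $G=1+z+\frac52z^2+\frac{37}4z^3+\cdots$, agree with Table I of [12].

## 4 Conditions under which the narrow estimators fail.

We consider the favourable situation of a single source and exactly whitened data, and we write $\mathbf b=\mathbf b_1$ and $\kappa=\kappa_1$. Note that the estimator $\mathbf X=0$ of $\mathbf b\mathbf b^*$ has risk 1.

**Theorem 1.** *Let $K=1$, $\mathbf R=\mathbf I$ and $M_0=M-2D-2>0$. Every narrow estimator of degree at most $D$ satisfies*

$$\mathbb E\|\mathbf X-\mathbf b\mathbf b^*\|_F^2\ge1-\frac1{M_0}\,G\Big(\frac{\kappa^2N}{M_0^2}\Big).\tag{8}$$

*In particular, if $x<x_*$ and $D=o(M)$, the risk is at least $1-O(1/M)$.*

The proof uses two lemmas, whose parts (b) will serve in section 5.

**Lemma 2.** *Let $\mathbf T$ be given by (4), and let $\mathbf W$ be a deterministic $M^2\times M^2$ matrix.*

*(a) If $\mathbf y_n\sim\mathcal N_c(0,\mathbf I)$ and $\boldsymbol\Pi\mathbf W=\mathbf W\boldsymbol\Pi=\mathbf W$, then $\mathbb E|\mathrm{Tr}\,\mathbf W\mathbf T|^2\ge\frac4L\|\mathbf W\|_F^2$.*

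*(b) In the model of section 2, let $\|\mathbf R-\mathbf I\|\to0$ and $L\to\infty$. There is a matrix $\boldsymbol\Omega\ge0$, not depending on $\mathbf W$, with $\|\boldsymbol\Omega\|=O(1)$ and $\mathrm{Tr}\,\boldsymbol\Omega^2=M(1+o(1))$, such that*

$$\mathbb E|\mathrm{Tr}\,\mathbf W(\mathbf T-\mathbf C)|^2\le\frac4L\big\|(\boldsymbol\Omega\otimes\boldsymbol\Omega)^{1/2}\mathbf W(\boldsymbol\Omega\otimes\boldsymbol\Omega)^{1/2}\big\|_F^2.$$

*Proof.* Symmetrizing $\mathbf W$ leaves the left side of (b) unchanged and does not increase the right side. We may thus assume $\boldsymbol\Pi\mathbf W=\mathbf W\boldsymbol\Pi=\mathbf W$.

Suppose first that the observations are vectors $\boldsymbol\xi_n$ with independent components, each being a source or a standard Gaussian variable. With $\boldsymbol\Delta_n=\boldsymbol\xi_n\boldsymbol\xi_n^*-\mathbf I$, equation (4) reads

$$\mathbf T=\frac1L\sum_n\mathbf H(\boldsymbol\xi_n)-\frac{\mathbf I+\boldsymbol\Pi}{L(L-1)}\sum_{n\ne n'}\boldsymbol\Delta_n\otimes\boldsymbol\Delta_{n'},$$

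where $\mathbf H(\boldsymbol\xi)=\boldsymbol\xi\boldsymbol\xi^*\otimes\boldsymbol\xi\boldsymbol\xi^*-(\mathbf I+\boldsymbol\Pi)(\boldsymbol\xi\boldsymbol\xi^*\otimes\mathbf I+\mathbf I\otimes\boldsymbol\xi\boldsymbol\xi^*-\mathbf I)$. The two sums are uncorrelated. The covariance operator of $\boldsymbol\Delta_n$ is bounded, so the second sum contributes $O(L^{-2})\|\mathbf W\|_F^2$ to the variance.

An entry of $\mathbf H$ is a product, over the distinct values $i$ of its indices, of complex Hermite polynomials in $\xi_i$. Up to conjugation, these are
$$\xi,\qquad \xi^2,\qquad |\xi|^2-1,\qquad \xi(|\xi|^2-2),\qquad |\xi|^4-4|\xi|^2+2.$$
The first four are centred, and the last only occurs alone. Entries with different sets of index values are therefore uncorrelated.

By the orthogonality relations of the Hermite polynomials, the entries involving only Gaussian components contribute to $\mathrm{Var}(\mathrm{Tr}\,\mathbf W\mathbf H)$ exactly 4 times the squared norm of the corresponding part of $\mathbf W$. This proves (a). The other entries contribute at most a constant times the squared norm of the remaining part, since each set of index values carries boundedly many entries, of bounded variance. Hence

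$$\mathrm{Var}(\mathrm{Tr}\,\mathbf W\mathbf T)\le\frac4L\|(\boldsymbol\Lambda\otimes\boldsymbol\Lambda)\mathbf W(\boldsymbol\Lambda\otimes\boldsymbol\Lambda)\|_F^2,$$

where $\boldsymbol\Lambda$ is diagonal, equal to a large constant $\lambda$ on the sources and to $1+\lambda/L$ elsewhere.

In general, $\mathbf y_n=\mathbf F\boldsymbol\xi_n$ with $\mathbf F=(\mathbf a_1,\dots,\mathbf a_K,\mathbf R_v^{1/2})$. So (b) holds with $\boldsymbol\Omega=\mathbf F\boldsymbol\Lambda^2\mathbf F^*$, which is $(1+\lambda/L)^2\mathbf R$ plus a bounded matrix of rank at most $K$. ∎

**Lemma 3.** *Let $\sigma$ run over the permutations of $m\le M$ objects.*

*(a) For scalars $w_\sigma$, we have $\|\sum_\sigma w_\sigma\mathbf P_\sigma\|_F^2\ge(M-m)^m\sum_\sigma|w_\sigma|^2$.*

*(b) For $\boldsymbol\Omega\ge0$ and arrays $\mathbf O_\sigma$ of a common size,*
$$\Big\|\sum_\sigma\mathbf O_\sigma\otimes\mathbf P_\sigma\boldsymbol\Omega^{\otimes m}\Big\|_F^2\le(\mathrm{Tr}\,\boldsymbol\Omega^2+m\|\boldsymbol\Omega\|^2)^m\sum_\sigma\|\mathbf O_\sigma\|_F^2.$$

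*Proof.* Let $c(\sigma)$ be the number of cycles of $\sigma$. The identity of Jucys [10] states that, in the group algebra,
$$\sum_\sigma M^{c(\sigma)}\sigma=\prod_{i=1}^m\Big(M+\sum_{l<i}(l\;i)\Big),$$
and that the factors commute. In the regular representation, the left side is the Gram matrix of the $\mathbf P_\sigma$. Each factor is Hermitian with eigenvalues at least $M-m$, which gives (a).

The inner product of $\mathbf P_\sigma\boldsymbol\Omega^{\otimes m}$ and $\mathbf P_{\sigma'}\boldsymbol\Omega^{\otimes m}$ is the product of $\mathrm{Tr}\,\boldsymbol\Omega^{2l}$ over the cycle lengths $l$ of $\sigma^{-1}\sigma'$. It lies between 0 and $(\mathrm{Tr}\,\boldsymbol\Omega^2)^{c}\|\boldsymbol\Omega\|^{2(m-c)}$, where $c=c(\sigma^{-1}\sigma')$. The row sums of this Gram matrix are thus at most $\prod_{i=0}^{m-1}(\mathrm{Tr}\,\boldsymbol\Omega^2+i\|\boldsymbol\Omega\|^2)$, which gives (b). ∎

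*Proof of Theorem 1.* By unitary equivariance, we may take for $\mathbf b$ the first basis vector. The first components of the observations are then independent of the other components $\mathbf y^\perp$, which are standard Gaussian. Let $\mathbf T_v^\perp$ be the part of $\mathbf T_v$ in which no index equals 1. We claim that

$$\mathbb E(\mathbf T_v\mid\mathbf y^\perp)=\kappa(\mathbf b\otimes\mathbf b)(\mathbf b\otimes\mathbf b)^*+\mathbf T_v^\perp.$$

If the index 1 occurs a different number of times in the row and in the column of an entry, its conditional mean vanishes by invariance under multiplication by $\sqrt{-1}$. If it occurs once in each, the conditional means of the two terms of (4) cancel. The entry whose four indices equal 1 is independent of $\mathbf y^\perp$ and has mean $\kappa$. This proves the claim.

Let $\pi$ have root component $\pi_0$ and closed components $\pi_1,\pi_2,\dots$, and let $|\pi|$ be its number of non-root vertices. The blocks are independent, and no edge can join the two terms of the last display. Therefore

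$$\mathbb E(\mathbf X_\pi\mid\mathbf y^\perp)=\big(\kappa^{|\pi_0|}\mathbf b\mathbf b^*+\mathbf X_{\pi_0}(\mathbf T^\perp)\big)\prod_{i\ge1}\big(\kappa^{|\pi_i|}+\mathbf X_{\pi_i}(\mathbf T^\perp)\big).$$

Let $\tilde{\mathbf X}$ be the compression of $\mathbb E(\mathbf X\mid\mathbf y^\perp)$ to $\mathbf b^\perp$. Expanding the product gives coefficients $w'_\pi$, supported on narrow diagrams, such that

$$\tilde{\mathbf X}=\sum_\pi w'_\pi\mathbf X_\pi(\mathbf T^\perp),\qquad\mathbb E\,\mathbf b^*\mathbf X\mathbf b=\sum_{\pi\text{ connected}}w'_\pi\kappa^{|\pi|}.$$

By averaging, we may assume that $w'_\pi$ is invariant under renumbering the inputs, or the outputs, of any vertex.

Terms with different sets of blocks are orthogonal. For a given set of blocks, the covariance of $\bigotimes_v\mathbf T^\perp_v$ is the tensor product of the covariances, so Lemma 2(a) applies to each factor. Let $L_v$ be the length of block $v$. Jensen's inequality and Lemma 3(a), in dimension $M-1$, give

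$$\mathbb E\|\mathbf X\|_F^2\ge\mathbb E\|\tilde{\mathbf X}\|_F^2\ge\sum_\pi|w'_\pi|^2M_0^{2|\pi|+1}\prod_{v\in\pi}\frac4{L_v}.$$

There are $4^dd!\,g_d$ connected narrow rooted diagrams on a set of $d$ blocks, and $d!\sum_{|V|=d}\prod_{v\in V}L_v\le N^d$. The Cauchy-Schwarz inequality thus yields

$$|\mathbb E\,\mathbf b^*\mathbf X\mathbf b|^2\le\frac{G(\kappa^2N/M_0^2)}{M_0}\,\mathbb E\|\mathbf X\|_F^2.$$

The risk equals $1-2\,\mathrm{Re}\,\mathbb E\,\mathbf b^*\mathbf X\mathbf b+\mathbb E\|\mathbf X\|_F^2$. Minimizing over the value of $\mathbb E\|\mathbf X\|_F^2$ gives (8). ∎

The same proof evaluates the classical constructions. If $\mathbf X$ only uses a subfamily of connected diagrams, stable under relabelling and renumbering, then $G$ may be replaced in (8) by the series of that subfamily.

- For the powers of the cumulants matrix, $\mathrm{Tr}_2(\mathbf T_1\cdots\mathbf T_d)$, the coefficients are $2^{1-d}$. All their linear combinations fail if $x<2$.
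- For the powers of the quadricovariance arrangement of [6], and for the products $(\mathrm{Tr}_2\mathbf T_1)\cdots(\mathrm{Tr}_2\mathbf T_d)$ which correspond to [5], the coefficients are at most 1. Each family fails if $x<1$.

The value 2 is the one suggested by the usual outlier criterion [3] for the Marcenko-Pastur law of [7], namely $|\kappa|/2>(M^2/2N)^{1/2}$.

## 5 Study of the case where $x>x_*$.

The first result shows that Theorem 1 is sharp. The second one concerns the full model, in which $\mathbf R$, the $\kappa_k$ and the laws of the sources are unknown.

**Theorem 2.** *Let $K=1$, $\mathbf R=\mathbf I$ and $x>x_*$. There is a narrow estimator of degree $O(\log M)$ whose risk for $\mathbf b\mathbf b^*$ is at most $M^{-1+o(1)}$.*

**Theorem 3.** *There is a randomized algorithm, using $M^{6+o(1)}$ operations and $M^{4+o(1)}$ memory, which computes vectors $\hat{\mathbf a}_1,\dots,\hat{\mathbf a}_K$ from the observations and has the following property. If (3) holds with $x>x_*$, then, up to a permutation, the angle between the complex lines spanned by $\mathbf R^{-1/2}\hat{\mathbf a}_k$ and $\mathbf R^{-1/2}\mathbf a_k$ tends to 0 in probability for each $k$.*

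We first assume that $\|\mathbf R-\mathbf I\|\le M^{-1/3}$, and we redefine $\mathbf b_k$ and $\kappa_k$ by putting $\mathbf I$ in place of $\mathbf R$ in (2). Conditions (3) still hold, possibly with a smaller $\delta$, and

$$\mathbf C=\sum_k\kappa_k(\mathbf b_k\otimes\mathbf b_k)(\mathbf b_k\otimes\mathbf b_k)^*.\tag{9}$$

Let $d\to\infty$ with $d=O(\log M)$, and let $D=3d+2$. We define a family $\mathcal F$ of rooted diagrams on $\{1,\dots,D\}$. Start from two vertices $v_1,v_2$, with an edge from the root to $v_1$, an edge from $v_2$ to the root, two edges $v_1\to v_2$ and one edge $v_2\to v_1$. In each of the last three edges, insert a connected narrow rooted diagram with $d$ vertices, called a *branch*. All labellings and numberings are allowed. These diagrams are narrow by Lemma 1. There are 8 ways to wire $v_1$ and $v_2$, so (5) gives

$$|\mathcal F|=\tfrac12\,4^DD!\,g_d^3=4^DD!\,x_*^{-D}e^{-o(D)}.\tag{10}$$

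The function $h(\mathbf T_1,\dots,\mathbf T_D)=|\mathcal F|^{-1}\sum_{\pi\in\mathcal F}\mathbf X_\pi$ is symmetric and multilinear. We form $J=D^2$ blocks of length $L=\lfloor N/J\rfloor$, and define $\mathbf X$ as the average of $h$ over all the sets of $D$ blocks.

**Proposition 2.** *Let $x>x_*$, $\bar\kappa=\max_k|\kappa_k|$ and $\theta=x_*M^2/(N\bar\kappa^2)$. For each deterministic unit vector $\mathbf f$,*

$$\Big\|\mathbb E\mathbf X-\sum_k\kappa_k^D\mathbf b_k\mathbf b_k^*\Big\|_F=O(\bar\kappa^DD\eta),\tag{11}$$

$$\mathbb E\|\mathbf X-\mathbb E\mathbf X\|_F^2\le e^{o(D)}\bar\kappa^{2D}\big(M\theta^D+\theta^{2d}+M^{-1}\big),\tag{12}$$

$$\mathbb E\|\mathbf f^*(\mathbf X-\mathbb E\mathbf X)\|^2\le e^{o(D)}\bar\kappa^{2D}\big(\theta^D+M^{-1}\big).\tag{13}$$

*Proof.* We have $\mathbb E\mathbf X=h(\mathbf C,\dots,\mathbf C)$. Expanding by (9) assigns a source to each vertex, and an edge joining different sources gives a factor of modulus at most $\eta$. The constant assignments give $\sum_k\kappa_k^D\mathbf b_k\mathbf b_k^*$. Summing along a spanning tree, the others give at most $\bar\kappa^DK((1+K\eta)^D-1)$ in norm. This proves (11).

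Put $\mathbf Z_v=\mathbf T_v-\mathbf C$ and $h_q=h(\mathbf Z_1,\dots,\mathbf Z_q,\mathbf C,\dots,\mathbf C)$. Terms involving different sets of matrices $\mathbf Z_v$ are orthogonal, which gives Hoeffding's formula

$$\mathbb E\|\mathbf X-\mathbb E\mathbf X\|_F^2=\sum_{q=1}^D\binom Dq^2\binom Jq^{-1}\mathbb E\|h_q\|_F^2.\tag{14}$$

Fix $S=\{1,\dots,q\}$. For $\pi\in\mathcal F$, write $\partial(S)=2j$, where $j\ge1$, and let $r\in\{0,1,2\}$ be the number of edges between $S$ and the root. The *type* $\tau$ of $\pi$ consists of $r$ and of the $j$ inputs and $j$ outputs of $S$ used by the cut. There are at most $(2D)^{2j}$ types for given $(j,r)$. The edges inside $S$ form a bijection $\sigma$ between the $m=2q-j$ remaining outputs and inputs. Let $p(\tau,\sigma)$ be the proportion of $\mathcal F$ with these data, and let $h_\tau$ be the contribution of type $\tau$ to $h_q$.

**Second moment of one type.** The matrix $\mathbf X_\pi$ is the contraction of the network inside $S$ with a deterministic array $\mathbf O_\pi$. This array has $2j+2$ indices and consists of $r$ identity matrices and a network of $D-q$ copies of $\mathbf C$. The latter has at most $j+1$ components, since each has at least two free indices. Expanding as above along a spanning forest, we get

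$$\|\mathbf O_\pi\|_F\le M^{r/2}\,\bar\kappa^{D-q}K^{j+1}(1+K\eta)^D.$$

Inequalities between positive quadratic forms are preserved by tensor products, so Lemma 2(b) can be applied to $\mathbf Z_1,\dots,\mathbf Z_q$ simultaneously. It gives a factor $(4/L)^q$, places $\boldsymbol\Omega$ on each inner edge, and places $\boldsymbol\Omega^{1/2}$ on each edge of the cut. We group the diagrams according to $\sigma$ and apply Lemma 3(b). Since $m\le2D=o(M)$ and $\eta\to0$, we obtain

$$\mathbb E\|h_\tau\|_F^2\le e^{o(D)+O(j)}\Big(\frac4L\Big)^qM^{2q-j+r}\,\bar\kappa^{2(D-q)}\sum_\sigma p(\tau,\sigma)^2.\tag{15}$$

Here and below, the error terms are uniform in $q$ and $\tau$.

**Two counting estimates.** In a connected diagram, a set of vertices avoiding the root is determined by its cut. There are $2D+1$ edges, and $\mathcal F$ is invariant under relabelling. Hence

$$\sum_\sigma p(\tau,\sigma)\le(2D+1)^{2j}\binom Dq^{-1}.\tag{16}$$

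Next, fix $(\tau,\sigma)$ and follow the permutation $\pi$ from each edge entering $S$ until it leaves $S$. Replace these $j$ edge-disjoint paths by single edges and discard $S$. This gives a rooted diagram $\pi'$ on $D-q$ vertices, which is narrow by Lemma 1(a). Given $(\tau,\sigma)$, the diagram $\pi$ is determined by $\pi'$ and the ordered list of its $j$ new edges.

As $\pi$ is connected, every component of $\pi'$ contains a new edge, so there are at most $j$ components. A closed component becomes a connected narrow rooted diagram when a root is placed on one of its edges. The number of possible $\pi'$ is therefore at most $4^{D-q}(D-q)!$ times the coefficient of $z^{D-q}$ in $G^j$. By (5), this coefficient is at most $(D+1)^jx_*^{-(D-q)}$. Using (10), we find

$$\max_\sigma p(\tau,\sigma)\le e^{o(D)}(2D+1)^{2j}\,\frac{(D-q)!}{D!}\Big(\frac{x_*}4\Big)^q.\tag{17}$$

**Summation over the types.** We have $\binom Jq^{-1}L^{-q}\le e^{o(D)}q!\,N^{-q}$. When (15), (16) and (17) are combined, the factorials cancel and leave

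$$\binom Dq^2\binom Jq^{-1}\mathbb E\|h_\tau\|_F^2\le e^{o(D)}D^{O(j)}\,\bar\kappa^{2D}\,\theta^q\,M^{r-j}.\tag{18}$$

We sum over the types by the triangle inequality in $L^2$, and note that $\theta<1$ for large $M$. Since $r\le2$ and $D^{O(1)}/M\to0$, the types with $j>r$ contribute at most $e^{o(D)}\bar\kappa^{2D}M^{-1}$ to (14).

Suppose now that $j\le r$. If $r=1$, then $S$ separates $v_1$ from $v_2$, so $2j\ge1+3$, a contradiction. Thus $r=2$, and $S$ contains $v_1$ and $v_2$. Each branch not contained in $S$ then adds at least two edges to the cut. So $j=1$ forces $q=D$, and $j=2$ forces $q\ge2d$. These two cases give the terms $M\theta^D$ and $\theta^{2d}$ in (12).

For $\mathbf f^*\mathbf X$, the identity matrix between the root and $v_1$, when it is present in $\mathbf O_\pi$, is replaced by a unit vector. So (18) holds with $r$ replaced by some $r'\le\min(r,1)$. The inequality $j\le r'$ forces $j=1$ and $q=D$, which proves (13). ∎

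*Proof of Theorem 2.* Here $\mathbb E\mathbf X=\kappa^D\mathbf b\mathbf b^*$ and $\theta\to x_*/x<1$. Take $d=\lceil\log M/\log(1/\theta)\rceil$. By (12), the risk of $\kappa^{-D}\mathbf X$ is at most $M^{-1+o(1)}$. ∎

For Theorem 3, we take a much smaller degree, so that $\mathbf X$ can be computed term by term. It then only locates a subspace of dimension $o(M)$ that nearly contains the $\mathbf b_k$. In this subspace, the consistency condition of [7] is satisfied.

We use Rudelson's inequality [16], in the form that follows from its Rademacher version by symmetrization. For i.i.d. vectors $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n$ of $\mathbb C^m$, with $\boldsymbol\Sigma=\mathbb E\boldsymbol\zeta_1\boldsymbol\zeta_1^*$ and an absolute constant $c$,

$$\mathbb E\Big\|\frac1n\sum_i\boldsymbol\zeta_i\boldsymbol\zeta_i^*-\boldsymbol\Sigma\Big\|\le c\big(\sqrt{\epsilon\|\boldsymbol\Sigma\|}+\epsilon\big),\qquad\epsilon=\frac{\log(2mn)}n\,\mathbb E\max_i\|\boldsymbol\zeta_i\|^2.\tag{19}$$

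*Proof of Theorem 3.* We set aside two subsamples of size $\lfloor N/\log M\rfloor$. This does not change $x$.

**Whitening.** Let $\hat{\mathbf R}_0$ be the empirical covariance matrix of the first subsample. For $\boldsymbol\zeta=\mathbf R^{-1/2}\mathbf y$, inequality (19) holds with $\epsilon=O(M^{-1}\log^2M)$. With probability tending to 1, the covariance matrix of $\hat{\mathbf R}_0^{-1/2}\mathbf y$ is therefore within $M^{-1/3}$ of $\mathbf I$. We condition on such a subsample and multiply the other observations by $\hat{\mathbf R}_0^{-1/2}$. Proposition 2 then applies, uniformly in the conditioning, and $\mathbf b_k$, $\kappa_k$, $\mathbf C$ now refer to the whitened data.

**Reduction of the dimension.** Compute $\mathbf X$ on the main part of the sample, with $d=\lceil\sqrt{\log M}\,\rceil$. Let $\mathbf Q$ be the projector on its $M'=\lceil M/\log^2M\rceil$ leading right singular vectors.

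Any positive constant raised to the power $D$ is $M^{o(1)}$, and $\bar\kappa^2\theta/\kappa_k^2\le x_*/x+o(1)$. Estimates (11) to (13) thus give, for each $k$,

$$\kappa_k^{-D}\mathbf b_k^*\mathbf X=\mathbf b_k^*+o_P(1),\qquad\kappa_k^{-2D}\,\mathbb E\|\mathbf X\|_F^2\le M(x_*/x)^De^{o(D)}+M^{o(1)}=o(M').$$

Since $\|\mathbf X(\mathbf I-\mathbf Q)\|^2\le\|\mathbf X\|_F^2/M'$, it follows that $\|(\mathbf I-\mathbf Q)\mathbf b_k\|\to0$ in probability.

**Estimation of $\mathbf C$.** Let $\hat{\mathbf C}$ be the traditional cumulants matrix of the vectors $\mathbf Q\mathbf y_n$ of the second subsample, which is independent of $\mathbf Q$. Gaussian concentration and the moment assumption give $\mathbb E\max_n\|\mathbf Q\mathbf y_n\|^4=O(M'^2+\sqrt N)$. We apply (19) to $\mathbf Q\mathbf y\otimes\mathbf Q\mathbf y$ and to $\mathbf Q\mathbf y$. In both cases $\|\boldsymbol\Sigma\|=O(1)$ and $\epsilon=O(\log^{-2}M)$. Hence $\|\hat{\mathbf C}-(\mathbf Q\otimes\mathbf Q)\mathbf C(\mathbf Q\otimes\mathbf Q)\|\to0$ in probability. By (9) and the previous step, $\|\hat{\mathbf C}-\mathbf C\|\to0$ as well.

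**Separation.** Let $\mathbf C'$ be a best Hermitian approximation of rank $K$ of $\hat{\mathbf C}$. The matrix $\mathbf C'-\mathbf C$ has rank at most $2K$, so it tends to 0 in trace norm, in probability. Therefore
$$\mathrm{Tr}_2(\mathbf C'^2)=\sum_k\kappa_k^2\mathbf b_k\mathbf b_k^*+o_P(1).$$
Draw $\mathbf f$ uniformly on the unit sphere of the leading $K$-dimensional eigenspace of this matrix, and form

$$(\mathbf I\otimes\mathbf f)^*\mathbf C'(\mathbf I\otimes\mathbf f)=\sum_k\kappa_k|\mathbf b_k^*\mathbf f|^2\,\mathbf b_k\mathbf b_k^*+o_P(1).$$

The vector $(|\mathbf b_k^*\mathbf f|^2)_k$ is asymptotically uniform on the simplex, and the $|\kappa_k|$ are bounded below. The inverse of the smallest gap between the numbers $0$ and $\kappa_k|\mathbf b_k^*\mathbf f|^2$, $1\le k\le K$, is thus bounded in probability. By standard perturbation theory, the eigenvectors $\hat{\mathbf b}_k$ associated with the $K$ eigenvalues of largest modulus estimate the $\mathbf b_k$ consistently, up to order and phase. We return $\hat{\mathbf a}_k=\hat{\mathbf R}_0^{1/2}\hat{\mathbf b}_k$. For the original covariance $\mathbf R$, all the singular values of $\mathbf R^{-1/2}\hat{\mathbf R}_0^{1/2}$ tend to 1, which gives the claim on the angles.

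**Cost.** The matrix $\mathbf X$ has at most $J^D(2D+1)!=M^{o(1)}$ terms. These diagrams and their merging orders can be found by exhaustive search in time $M^{o(1)}$. Each term is evaluated in $O(DM^6)$ operations, with $O(D)$ arrays of size at most $M^4$. Forming the cumulants matrices and computing the eigendecompositions costs $O(M^6)$ operations, with the usual cubic count for the latter. ∎

For a QPSK source at high signal to noise ratio, $\kappa$ is close to $-1$, and Theorem 3 applies with $N\simeq M^2/10$. The matrix $\hat{\mathbf D}$ of the whole sample then has a rank of only about one fifth of the dimension $M(M+1)/2$ of the symmetric subspace.

## 6 Concluding remarks.

The multilinear estimators that can be contracted within the size of the cumulants matrix have a sharp threshold at $\kappa^2N/M^2=x_*$. Above it, sources can be separated with the exponent of a diagonalization of that matrix. These statements are asymptotic. The factor $M^{o(1)}$ in Theorem 3 is very large for realistic $M$, and we make no claim about practical performance.

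Theorem 1 concerns narrow estimators only, and larger arrays do help. Replace 4 by $2p$ in the definition of narrowness. A connected diagram is specified by one of at most $2^dd!$ merging trees and by a bounded number of choices at each node, so the new series has a positive radius $x_p$. The concatenation argument gives (5) with $x_p$ in place of $x_*$. Sections 4 and 5 use nothing else about the family, apart from its stability under immersion and insertion. Theorems 1 to 3 therefore hold with $x_p$, with $M^{3p+o(1)}$ operations and $M^{2p+o(1)}$ memory.

For $p>d$, all the $(2d)!$ cyclic permutations are admissible, so $x_p\le(4^dd!/(2d)!)^{1/d}$ and $x_p\to0$. Every $x>0$ is thus reached in polynomial time, which is the counterpart of [11] and [14] for source separation. We have computed $x_2$. The values of $x_p$ for $p\ge3$ remain open, as does the threshold when the number of sources is proportional to $M$.
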